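# Every MDL penalty is critical for some coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** MDL predicts with a measure $Q$ minimizing $\alpha K(Q)-\log_2Q(x)$. For computable sources, its forecasts converge for every $\alpha\ge1$. We show that coins with noncomputable bias separate all these penalties. For each real $a\ge1$ there is a coin such that MDL converges on every Martin-Löf random sequence when $\alpha>a$, and diverges with probability one when $1\le\alpha\le a$. One coin works for all universal machines. In particular, some coin is learned with every $\alpha>1$ but not by ordinary MDL. For a comeager set of biases, every $\alpha\ge1$ fails.

## Motivation

A coin of unknown bias is about the easiest source to predict. Laplace's rule of succession learns every bias, computable or not.

A universal MDL predictor has Laplace's rule among its candidates, together with every rational coin. One would expect it to learn every coin too. Its convergence theorems, however, assume a computable source.

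The same assumption may hide the effect of the penalty $\alpha$. Milovanov [1] proves convergence both for $\alpha=1$ and for $\alpha>1$, and asks whether the two cases differ substantially in prediction quality.

## Challenge

Let the data be independent tosses of one fixed coin.

1. Do the convergence theorems survive when its bias is an arbitrary real number?
2. Can a larger penalty make the difference between learning the coin and failing to learn it?

We show that the answers are no and yes, respectively.

## Coins, model classes and forecasts

For a word $x$ with $s$ ones, put

$$B_\theta(x)=\theta^s(1-\theta)^{|x|-s},\qquad \hat B(x)=\max_{\theta\in[0,1]}B_\theta(x),\qquad \Lambda(x)=\int_0^1B_\theta(x)\,d\theta .$$

Thus $\Lambda(1\mid x)=(s+1)/(|x|+2)$ is Laplace's rule. Write $\lambda=B_{1/2}$, and let $\mathbb E_\theta$ denote expectation for $X\sim B_\theta$.

A sequence is **$B_\theta$-ML-random** if it passes every Martin-Löf test for $B_\theta$ that is effective without an oracle. Access to $\theta$ only adds tests, so our positive results cover that definition as well. On every random sequence the frequency of ones tends to $\theta$: large deviations past a rational threshold give a test that needs no oracle.

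Fix a prefix complexity $K$. For a computable measure $Q$, let $K(Q)$ be the least complexity of a program for $Q$. An **admissible class** is a set $\mathcal C$ of computable measures with a function $\kappa:\mathcal C\to\mathbb N$ such that:

1. $K(Q)\le\kappa(Q)+O(1)$.
2. For every rational distribution $\pi$ on finitely many words, the measure that prints a word drawn from $\pi$ and then zeros belongs to $\mathcal C$, with $\kappa\le K(\pi)+O(1)$.
3. $\Lambda\in\mathcal C$.

The class of all computable measures is admissible for any universal machine. So is every effectively presented class with effective mixing and singletons, as in [1, Theorem 8], provided it contains $\Lambda$.

The **score** of $Q$ at $x$ is $2^{-\alpha\kappa(Q)}Q(x)$. MDL selects a model $Q_x\in\mathcal C$ of largest score, with arbitrary tie-breaking, and forecasts $h_\alpha(x)=Q_x(1\mid x)$. Its total error relative to $P$ is

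$$L_\alpha(\omega,P)=\sum_{n\ge0}\big(h_\alpha(\omega_{1:n})-P(1\mid\omega_{1:n})\big)^2 .$$

## For computable sources, every $\alpha\ge1$ converges

**Theorem 1 (Poland–Hutter [3]).** *If $P\in\mathcal C$ and $\alpha\ge1$, then $\mathbb E_PL_\alpha<\infty$.*

Taking $P=\Lambda$ and applying Fubini's theorem shows that each $\alpha\ge1$ learns Lebesgue-almost every bias.

**Theorem 2 (Milovanov [1, 2]).** *Use all computable measures as models, and let $\alpha\ge1$. If $P$ is computable and $\omega$ is $P$-ML-random, then finitely many models are selected along $\omega$, and $L_\alpha(\omega,P)<\infty$.*

Li, Mao, Teng and Yang [4] extend Theorem 1 to minimization up to an additive constant. They also show that such minimizers can have infinite error on the fair coin when $\alpha<1$. For computable sources, then, the dividing line is at $1$, and $\alpha=1$ is on the good side.

## What is known outside the model class?

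Barron and Cover [5] use $\alpha>1$ to obtain rates of density estimation when the source need not be a candidate. Their candidates are i.i.d., so no candidate can misbehave at one chosen time.

Ryabko and Hutter [6] show that mixing a good predictor with a suitably built measure can spoil its forecasts at sparse times. Grünwald and Langford [7] construct misspecified classification problems on which MDL is inconsistent. Freedman [8] proves generic inconsistency of Bayes estimates on a countable alphabet.

The examples in [6, 7] choose the competing models and their weights. We have no such freedom, since a universal machine may favour a repaired version of any bad model by a large constant. We must also defeat one penalty while leaving every larger penalty unharmed.

## Every penalty is the threshold of some coin

**Theorem 3.** *Let $a\ge1$ be real. Every open subinterval of $(0,1)$ contains a bias $\theta$ such that the following holds for every admissible class.*

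1. *If $1\le\alpha\le a$, then with $B_\theta$-probability one,*
$$\liminf_n h_\alpha(X_{1:n})=0,\qquad \limsup_n h_\alpha(X_{1:n})=1. \tag{1}$$
2. *If $\alpha>a$ and $\omega$ is $B_\theta$-ML-random, then finitely many models are selected along $\omega$, and $L_\alpha(\omega,\Lambda)<\infty$. In particular, $h_\alpha(\omega_{1:n})\to\theta$.*

*If $a$ is computable, $\theta$ can be chosen limit computable.*

For $a=1$ this gives a qualitative answer to Milovanov's question. Ordinary MDL is infinitely often nearly certain of the next toss, while every $\alpha>1$ learns the bias. The bias is necessarily noncomputable, and the theorem does not compare error bounds for computable sources.

No penalty is sufficient for all coins.

**Theorem 4.** *For a comeager set of $\theta\in(0,1)$, statement (1) holds with $B_\theta$-probability one for every $\alpha\ge1$ and every admissible class.*

These thresholds are values of an invariant that every coin has.

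**Theorem 5.** *Use all computable measures as models. Each $\theta\in(0,1)$ has a critical penalty $a(\theta)\in[1,\infty]$, independent of the universal machine, such that with $B_\theta$-probability one:*

- *for $\alpha>a(\theta)$, finitely many models are selected and the forecasts tend to $\theta$;*
- *for $1\le\alpha<a(\theta)$, infinitely many models are selected.*

By Theorems 3 and 4, the critical penalty takes every value in $[1,\infty]$ on every interval.

## Proof idea: three steps

**1. Find a short interval of biases that no simple model fits.**
The interval has complexity at most $j+O(1)$ and length somewhat below $2^{-aj}$. For $\alpha\le a$, a model built from it comes within a constant factor of the best score.

**2. Let that model bet on a run of equal bits.**
A run of fixed length has fixed positive probability. During the run, MDL must select some model that is nearly certain of the next bit. Infinitely many nested intervals give (1).

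**3. Keep all gains too small for larger penalties.**
We choose the intervals so that no computable $Q$ gains more than $\beta K(Q)+O(1)$ bits over $\Lambda$, for any $\beta>a$. This suffices for Milovanov's convergence argument.

Step 1 describes a finite enumeration by its size, as in Chaitin's counting argument. Runs are also used to force errors in [4]. Step 3 adapts Schnorr's method of following a path on which a sum of martingales stays bounded. See [9] for the two classical methods.

## A weaker form of randomness is enough for convergence

Let $P$ be a computable measure that is positive on all words. Call $\omega$ **$\beta$-typical for $P$** if there is a constant $C$ such that

$$Q(x)\le C\,2^{\beta K(Q)}P(x)$$

for all computable $Q$ and all prefixes $x$ of $\omega$. The next lemma is the argument of [2], which builds on Vovk [10], under this weaker hypothesis.

**Lemma 1.** *If $\omega$ is $\beta$-typical for $P\in\mathcal C$ and $\alpha>\beta\ge1$, then finitely many models are selected along $\omega$, and $L_\alpha(\omega,P)<\infty$.*

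*Proof.* If $Q$ is selected at a prefix $x$, then

$$2^{-\alpha\kappa(P)}P(x)\le2^{-\alpha\kappa(Q)}Q(x)\le O\big(2^{(\beta-\alpha)\kappa(Q)}\big)P(x).$$

This bounds $\kappa(Q)$, so finitely many models are selected. It also bounds $Q(x)/P(x)$ away from zero whenever $Q$ is selected.

Fix one such $Q$ and put $P'=(P+Q)/2$. Let $R$ be the computable measure whose forecasts average those of $P$ and $P'$. Let $p_i,p_i'$ be the conditional probabilities that $P,P'$ give to $\omega_i$. For every prefix $x$,

$$\prod_{i\le|x|}\Big(1+\frac{(p_i-p_i')^2}4\Big)\le\prod_{i\le|x|}\frac{(p_i+p_i')^2}{4p_ip_i'}=\frac{R(x)^2}{P(x)P'(x)}\le2\Big(\frac{R(x)}{P(x)}\Big)^2 .$$

The right side is bounded by typicality, so $\sum_i(p_i-p_i')^2<\infty$. Finally,

$$P'(1\mid x)-P(1\mid x)=\frac{Q(x)}{P(x)+Q(x)}\big(Q(1\mid x)-P(1\mid x)\big),$$

and the fraction is bounded away from zero whenever $Q$ is selected. Hence $Q$ contributes a finite amount to $L_\alpha$. ∎

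**Proof of Theorem 5.** Let $a(\omega)$ be the infimum of all $\beta\ge1$ such that $\omega$ is $\beta$-typical for some $P$, with $\inf\emptyset=\infty$. This Borel function does not depend on the machine. It is unchanged when finitely many bits of $\omega$ are flipped, since applying the same flips to all measures changes their complexities by $O(1)$. By Kolmogorov's zero–one law, it equals a constant $a(\theta)$ almost surely.

Suppose only $Q_1,\dots,Q_k$ are selected along $\omega$. Then every score at a prefix $x$ is at most $\sum_iQ_i(x)$. So $\omega$ is $\alpha$-typical for the average of $\lambda,Q_1,\dots,Q_k$, and $\alpha\ge a(\omega)$. This proves the second claim.

For the first claim, by Lemma 1, it suffices to show that almost surely every $P$ for which $X$ is typical has forecasts $p_n=P(1\mid X_{1:n})$ tending to $\theta$. Fix a positive computable $P$ and a rational $t\in(\theta,1)$. Define $Q(1\mid x)=\min\{P(1\mid x),t\}$ and $M_n=P(X_{1:n})/Q(X_{1:n})$. Then

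$$\mathbb E_\theta[M_{n+1}\mid X_{1:n}]=M_n-\frac{t-\theta}{t(1-t)}\,M_n\,(p_n-t)^+ .$$

Taking expectations and summing gives $\sum_nM_n(p_n-t)^+<\infty$ almost surely. Typicality gives $\inf_nM_n>0$, so $\limsup p_n\le t$. The lower bound is symmetric, and there are only countably many pairs $(P,t)$. ∎

## Descriptions and potentials

Total programs cannot be enumerated, so we work with partial ones.

Let $(f_e)$ be a standard enumeration of the partial computable functions from words to rationals in $(0,1)$. Regard $f_e(x)$ as a forecast. Say that $e$ **reaches** $N$ if $f_e$ halts on all words shorter than $N$.

If $e$ reaches some power of two that is at least $|x|$, let $R_e(x)$ be the probability of $x$ under these forecasts. Otherwise put $R_e(x)=0$. The $R_e$ are uniformly lower semicomputable tree semimeasures.

**Lemma 2.** *Distinct computable measures $Q$ can be assigned distinct indices $e$ such that $K(e)\le K(Q)+O(1)$ and $Q\le4R_e$.*

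*Proof.* The measure $Q'=(Q+\lambda)/2$ has computable forecasts in $(0,1)$. On input $x$, search for a rational forecast giving each bit $b$ probability greater than $(1-2^{-|x|-2})Q'(b\mid x)$. The resulting measure is at least $Q'/2\ge Q/4$. Its index can be taken to be a one-to-one computable function of the program for $Q$. ∎

A **description** is a pair $d=(e,l)$ with an integer $l\ge K(e)$. Write $|d|=l$ and $R_d=R_e$, and say that $d$ reaches $N$ if $e$ does. Descriptions can be enumerated, and

$$\sum_d2^{-|d|}\le2 .$$

For rational $\beta>1$, let $U_{d,\beta}$ be the effectively open set of sequences that have a prefix $y$ with

$$R_d(y)>2^{\lceil\beta|d|\rceil}\Lambda(y).$$

Put $Z_{d,\beta}(x)=1$ if $x$ has such a prefix. Otherwise put $Z_{d,\beta}(x)=2^{-\lceil\beta|d|\rceil}R_d(x)/\Lambda(x)$. This is a $\Lambda$-supermartingale with values in $[0,1]$ and initial value at most $2^{-\beta|d|}$.

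A **potential** is a function

$$G=\sum_dG_d,\qquad G_d=\sum_{m=1}^kc_mZ_{d,\beta_m},$$

specified by rationals $\beta_m>1$ and $c_m>0$ with $\sum c_m\le1$. Its **exponent** is $\beta=\min_m\beta_m$. For an interval $I\subset[0,1]$, write

$$\langle G\rangle_{I,N}=\frac1{|I|}\int_I\mathbb E_\theta\,G(X_{1:N})\,d\theta .$$

Extending the integral to $[0,1]$ and using the supermartingale property gives

$$\langle G_d\rangle_{I,N}\le\frac{2^{-\beta|d|}}{|I|},\qquad \langle G\rangle_{I,N}\le\frac2{|I|}. \tag{2}$$

Once the data reveal whether the bias lies in an interval, the average over that interval can hardly grow.

**Lemma 3.** *For a potential $G$ of exponent $\beta$, an interval $A$ and $N'\ge N$,*

$$\langle G\rangle_{A,N'}\le\langle G\rangle_{A,N}+\frac2{|A|}\big(5N^{-1/3}\big)^{1-1/\beta}.$$

*Proof.* Draw $\Theta$ uniformly from $[0,1]$, and then draw $X$ from $B_\Theta$. Let $E$ be the event $\Theta\in A$. Let $E'$ be the event that the frequency of ones in $X_{1:N}$ lies in $A$.

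If exactly one of them occurs, then either $\Theta$ is within $N^{-1/3}$ of an endpoint of $A$, or the frequency is at least that far from $\Theta$. By Chebyshev's inequality, this has probability at most $\eta=5N^{-1/3}$.

Put $\Delta=G_d(X_{1:N'})-G_d(X_{1:N})$. We have $|\Delta|\le1$, and $\mathbb E[\Delta;E']\le0$ by the supermartingale property. Also $\mathbb E\,G_d(X_{1:N'})\le2^{-\beta|d|}$. Therefore

$$\mathbb E[\Delta;E]\le\min\{\eta,2^{-\beta|d|}\}\le\eta^{1-1/\beta}\,2^{-|d|}.$$

Sum over $d$ and divide by $|A|$. ∎

## One model cannot compete at many scales

We shall bound both the number of serious competitors and their scores, using

$$\varphi(u)=\min\{u^2,\sqrt u\}.$$

This function is increasing and unbounded. It satisfies $\varphi(u)\le u$ and $\int_0^\infty\varphi'(t)\,t^{-1}dt=3$.

**Lemma 4.** *Let $(j_q)$ and $(n_q)$ be strictly increasing sequences of positive integers, and put*

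$$v_q(d)=\max_{\theta\in[0,1]}\mathbb E_\theta\,\varphi\Big(2^{j_q-|d|}\,\frac{R_d(X_{1:n_q})}{\hat B(X_{1:n_q})}\Big).$$

*Then $\sum_q2^{-j_q}v_q(d)\le6\cdot2^{-|d|}$.*

*Proof.* Let $\theta_q$ attain the maximum, and let $u_q$ denote the argument of $\varphi$. Fix $t>0$. Mark a word $y$ if, for some $p$, it has length $n_p$ and

$$2^{j_p-|d|}R_d(y)>t\hat B(y).$$

Every marked word extends a minimal marked word. A minimal marked $y$ of length $n_p$, together with all its extensions, contributes to $\sum_q2^{-j_q}B_{\theta_q}(u_q>t)$ at most

$$\sum_{q\ge p}2^{-j_q}B_{\theta_q}(y)\le2\cdot2^{-j_p}\hat B(y)\le\frac{2\cdot2^{-|d|}}t\,R_d(y).$$

The minimal marked words form a prefix-free set, so their $R_d$-values sum to at most $1$. Thus

$$\sum_q2^{-j_q}B_{\theta_q}(u_q>t)\le\frac{2\cdot2^{-|d|}}t .$$

Multiply by $\varphi'(t)$ and integrate over $t$. ∎

## A short interval that no simple model fits

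A **request** $(I,\gamma,G,\varepsilon)$ consists of a closed dyadic interval $I\subset(0,1)$, a rational $\gamma\ge1$, a potential $G$ of exponent $\beta>\gamma$, and a rational $\varepsilon\in(0,1)$. List the requests computably as $q=1,2,\dots$, each occurring infinitely often.

For request $q$ we compute positive integers $j,r,T$ and put $n=4^r$ and $N=2^T$. We require that $j$ exceed all numbers chosen for earlier requests, that $\gamma j$ be an integer, that $r=(\gamma+\beta)j/2$ and $T\ge2r$, and that

$$24\cdot2^{\gamma j-r}\le\varepsilon|I|^2, \tag{3}$$

$$2^r\big(2^{q-j}(T+1)\big)^\beta\le\varepsilon, \tag{4}$$

$$2^{r+1}\big(5N^{-1/3}\big)^{1-1/\beta}\le\varepsilon. \tag{5}$$

Such integers exist. For a fixed request, the least $T\ge2r$ satisfying (5) is $O(j)$. Since $r-\gamma j$ and $\beta j-r$ grow linearly in $j$, conditions (3) and (4) then hold for large $j$.

We add the subscript $q$ when needed. The sequences $j_q$, $n_q$, $N_q$ are computable and strictly increasing. The **cells** of request $q$ are the closed dyadic subintervals of $I$ of length $2^{-r}=n^{-1/2}$.

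**Lemma 5.** *Each request $q$ has a cell $A_q$, computable from $q$ and the halting problem, with the following properties.*

*(a) $K(A_q)\le j+O(1)$, with a constant independent of $q$.*

*(b) For all $\theta\in A_q$ and $1\le\alpha\le\gamma$,*
$$\mathbb E_\theta\sum_d\varphi\Big(2^{\alpha(j-|d|)}\,\frac{R_d(X_{1:n})}{\hat B(X_{1:n})}\Big)\le2 .$$

*(c) For all $N'\ge N$, we have $\langle G\rangle_{A_q,N'}\le\langle G\rangle_{I,N}+3\varepsilon$.*

*Proof.*

**1. A short advice string finds almost all relevant programs.**
An **item** is a pair $(d,t)$ such that $0\le t\le T$ and $d$ reaches $2^t$. Give each item the weight

$$\frac{2^{j-|d|}}{2^q(T+1)} .$$

If $2^t=n$, add $v_q(d)$ to the weight. If also $|d|\le j$, add a further $1$. Items can be enumerated and their weights computed, uniformly in $q$. Let $W_q>0$ be their total weight. By Lemma 4,

$$\sum_q2^{-j_q}W_q\le\sum_d2^{-|d|}\,(1+6+2)\le18 .$$

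Consider the enumerable set of integer pairs $(q,s)$ with $0\le s<W_q$. The sum of $2^{-j_q}$ over these pairs is at most $19$. By the coding theorem, each satisfies $K(q,s)\le j_q+O(1)$.

Take $s_q=\lceil W_q\rceil-1$. Given $(q,s_q)$, enumerate items until their total weight is seen to exceed $s_q$. Call these finitely many items **found**, and the others **missed**. The missed items have total weight less than $1$.

We shall compute $A_q$ from $q$ and the found items. This gives (a). It also gives the computability claim, since the halting problem determines $s_q$.

**2. Choose a cell by averaging.**
Let $S$ be the set of descriptions $d$ whose item $(d,\log_2n)$ is found. For a cell $A$, put

$$g_A(x)=\max_{\theta\in A}\frac{B_\theta(x)}{\hat B(x)},\qquad \Psi(A)=2^{\gamma j}\sum_{d\in S}2^{-|d|}\sum_{|x|=n}R_d(x)\,g_A(x).$$

If $x$ has length $n$ and frequency of ones $\hat\theta$, Pinsker's inequality gives $B_\theta(x)/\hat B(x)\le e^{-2n(\theta-\hat\theta)^2}$. Cells have length $n^{-1/2}$, so

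$$\sum_Ag_A(x)\le1+2\sum_{k\ge0}e^{-2k^2}<4 .$$

Hence $\sum_A\Psi(A)\le8\cdot2^{\gamma j}$. There are $2^r|I|$ cells. By (3), the average of $3\Psi(A)/|I|$ over the cells is at most $\varepsilon$.

Next, truncate each $R_d$ by setting it to zero on words longer than the largest $2^t$ for which $(d,t)$ is found. If $d$ has no found item, replace $R_d$ by zero. Define $\tilde G$ from these truncations exactly as $G$ was defined from the $R_d$. Then $0\le\tilde G\le G$.

Let $A_q$ be the leftmost cell minimizing

$$H(A)=\langle\tilde G\rangle_{A,N}+\frac{3\Psi(A)}{|I|}.$$

These rational numbers can be computed from the found items. The minimum is at most the average, so

$$H(A_q)\le\langle G\rangle_{I,N}+\varepsilon. \tag{6}$$

By (2), the right side is at most $3/|I|$. In particular, $\Psi(A_q)\le1$.

**3. The competitors are weak.**
For $d\in S$, use $\varphi(u)\le u$ and $2^{\alpha(j-|d|)}\le2^{\gamma j-|d|}$. These descriptions contribute at most $\Psi(A_q)\le1$ to (b).

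A description that does not reach $n$ contributes zero. For every remaining $d$, the item $(d,\log_2n)$ is missed. Its weight is less than $1$, so $|d|>j$. Then $2^{\alpha(j-|d|)}\le2^{j-|d|}$, and $d$ contributes at most $v_q(d)$. These terms are part of the missed weight, so their sum is less than $1$. This proves (b).

**4. The potential stays small.**
If $d$ has no missed item, its truncation agrees with $R_d$ on all words of length at most $N$. The other descriptions satisfy $\sum2^{-|d|}\le2^{q-j}(T+1)$, and hence

$$\sum2^{-\beta|d|}\le\big(2^{q-j}(T+1)\big)^\beta .$$

By (2) and (4), $\langle G-\tilde G\rangle_{A_q,N}\le\varepsilon$. Together with (6), this gives $\langle G\rangle_{A_q,N}\le\langle G\rangle_{I,N}+2\varepsilon$. Lemma 3 and (5) now give (c). ∎

## These intervals force wrong forecasts

**Lemma 6.** *Let $\alpha\ge1$. Suppose $\theta\in A_q$ for infinitely many $q$ with $\gamma_q\ge\alpha$. Then, for every admissible class, (1) holds with $B_\theta$-probability one. Moreover,*

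$$\limsup_n\mathbb E_\theta\big(h_\alpha(X_{1:n})-\theta\big)^2>0 .$$

*Proof.* Let $q$ range over these requests only. Let $\theta_q$ be the midpoint of $A_q$, so that $\theta_q\to\theta$. For $|x|=n=n_q$ and $j=j_q$, put

$$u_d(x)=2^{\alpha(j-|d|)}\frac{R_d(x)}{\hat B(x)},\qquad Y_q(x)=\sum_d\varphi(u_d(x))+\ln\frac{\hat B(x)}{B_{\theta_q}(x)} .$$

Both terms of $Y_q$ are nonnegative. The first has expectation at most $2$, by Lemma 5(b). The second is $n$ times the Kullback–Leibler divergence of the observed frequency $\hat\theta$ from $\theta_q$. Bounding this by the $\chi^2$ divergence shows that its expectation is at most

$$\frac{n\,\mathbb E_\theta(\hat\theta-\theta_q)^2}{\theta_q(1-\theta_q)}\le\frac1{2\theta_q(1-\theta_q)} .$$

Thus $\sup_q\mathbb E_\theta Y_q<\infty$.

Fix an integer $C\ge1$ and a word $x$ with $Y_q(x)\le C$. Put $\sigma=2^{-\alpha j}\hat B(x)$. The constants below may depend on $C$, $\alpha$ and the class, but not on $q$ or $x$.

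**1. One model keeps a high score during a run.**
Consider the measure that tosses the coin $\theta_q$ exactly $n$ times, then prints $0^n$ or $1^n$ with equal probabilities, and then prints zeros. It is determined by $A_q$. By admissibility and Lemma 5(a), it belongs to $\mathcal C$ with $\kappa\le j+O(1)$.

We have $B_{\theta_q}(x)\ge e^{-C}\hat B(x)$. So there is a constant $\delta>0$ such that this model has score at least $\delta\sigma$ at $xb^t$, for each bit $b$ and all $0\le t\le n$.

**2. The eligible models have bounded total score.**
Call $Q\in\mathcal C$ eligible if its score at $x$ is at least $\delta\sigma$. Scores never increase along a sequence. Hence every model selected at $xb^t$ with $t\le n$ is eligible.

By Lemma 2, distinct models $Q$ have distinct descriptions $d$ with $|d|=\kappa(Q)+c_0$ and $Q\le4R_d$, for a constant $c_0$. The score of $Q$ at $x$ is then at most $c_1u_d(x)\sigma$, where $c_1=4\cdot2^{\alpha c_0}$.

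An eligible model therefore has $u_d(x)\ge\delta/c_1$. Since $Y_q(x)\le C$, there are at most $C/\varphi(\delta/c_1)$ eligible models, and each has $u_d(x)\le C^2$. Their total score at $x$ is thus at most $C'\sigma$, for a constant $C'$.

**3. A run forces near certainty.**
Let $Q_t$ be the model selected at $xb^t$, where $t<L\le n$. When the next $b$ arrives, its score drops by at least $\delta\sigma\big(1-Q_t(b\mid xb^t)\big)$. These drops come out of the total score of the eligible models. Therefore

$$\sum_{t<L}\big(1-Q_t(b\mid xb^t)\big)\le\frac{C'}\delta,\qquad\text{so}\qquad \max_{t<L}Q_t(b\mid xb^t)\ge1-\frac{C'}{\delta L}. \tag{7}$$

**4. The runs occur.**
By Fatou's lemma, almost surely there is an integer $C$ such that $Y_q(X_{1:n_q})\le C$ for infinitely many $q$.

Given $X_{1:n_q}$, the next $L$ bits equal $b^L$ with probability $B_\theta(b)^L>0$. For large $q$, these bits are all observed before time $n_{q+1}\ge4n_q$. Apply Lévy's conditional Borel–Cantelli lemma for each triple $(C,L,b)$. It shows that, almost surely, if $Y_q\le C$ infinitely often, then infinitely many of these occasions are followed by $b^L$. Since $L$ and $b$ are arbitrary, (7) gives (1).

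For the last claim, use Markov's inequality to choose $C$ with $B_\theta(Y_q\le C)\ge1/2$ for all $q$. Choose $b$ with $B_\theta(b)\le1/2$, and choose $L\ge4C'/\delta$. By (7), for large $q$ the expected squared errors at times $n_q,\dots,n_q+L-1$ sum to at least $B_\theta(b)^L/32$. ∎

**Proof of Theorem 4.** Let $O_k$ be the union of the interiors of all $A_q$ with $q\ge k$ and $\gamma_q\ge k$. Every closed dyadic interval in $(0,1)$ occurs in such a request, so $O_k$ is open and dense. Each $\theta\in\bigcap_kO_k$ satisfies the hypothesis of Lemma 6 for all $\alpha\ge1$. ∎

**Remark.** The failure is visible on computable coins too. For fixed $n$, the expected squared error is a polynomial in $\theta$. Hence, for every $\alpha\ge1$ and every admissible class,

$$\limsup_n\ \sup_{\theta\in\mathbb Q\cap(0,1)}\mathbb E_\theta\big(h_\alpha(X_{1:n})-\theta\big)^2>0 .$$

For Laplace's rule, this supremum is $O(1/n)$.

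## The coin with threshold $a$

**Proof of Theorem 3.** Choose rationals $\beta_1>\beta_2>\cdots$ tending to $a$. Choose a closed dyadic interval $I_0$ inside the given open interval, and put $q_0=0$.

At stage $i\ge1$, put

$$c_i=2^{-i}|I_{i-1}|,\qquad G^{(i)}=\sum_{m\le i}c_m\sum_dZ_{d,\beta_m}.$$

Let $q_i$ be the first occurrence of the request $(I_{i-1},\beta_{i+1},G^{(i)},2^{-i})$ after $q_{i-1}$, and put $I_i=A_{q_i}$.

These nested intervals shrink to a point $\theta$. If $a$ is computable, we take the sequence $(\beta_i)$ computable. The halting problem then computes $\theta$, so $\theta$ is limit computable.

**1. Penalties up to $a$ fail.**
Every request $q_i$ has $\gamma=\beta_{i+1}>a$. Lemma 6 gives (1) for all $1\le\alpha\le a$.

**2. Larger penalties succeed.**
Put $V_0=0$ and $V_i=\sup_{N\ge N_{q_i}}\langle G^{(i)}\rangle_{I_i,N}$. By Lemma 5(c) and (2),

$$V_i\le\langle G^{(i)}\rangle_{I_{i-1},N_{q_i}}+3\cdot2^{-i}\le V_{i-1}+\frac{2c_i}{|I_{i-1}|}+3\cdot2^{-i}=V_{i-1}+5\cdot2^{-i}.$$

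Thus $V_i\le5$ for all $i$.

Let $\alpha>a$, and fix $m$ with $\beta_m<\alpha$. For a finite set $F$ of descriptions and an integer $k$, consider the polynomial

$$p(z)=\sum_{d\in F}B_z\Big(R_d(X_{1:t})>2^{\lceil\beta_m|d|\rceil}\Lambda(X_{1:t})\text{ for some }t\le k\Big).$$

For $i\ge m$ and $N\ge k$, we have $c_m\,p(z)\le\mathbb E_zG^{(i)}(X_{1:N})$. So, for all large $i$, the average of $p$ over $I_i$ is at most $5/c_m$. By continuity, $p(\theta)\le5/c_m$. Letting $F$ and $k$ grow gives

$$\sum_dB_\theta(U_{d,\beta_m})\le\frac5{c_m}.$$

For each $l$, take the set of sequences lying in $U_{d,\beta_m}$ for at least $2^l\lceil5/c_m\rceil$ descriptions $d$. These sets are uniformly effectively open, with no oracle. By Markov's inequality they form a Martin-Löf test for $B_\theta$.

A $B_\theta$-ML-random $\omega$ therefore lies in $U_{d,\beta_m}$ for only finitely many $d$. So there is an $l_0$ such that

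$$R_e(x)\le2^{\lceil\beta_m(K(e)+l_0)\rceil}\Lambda(x)$$

for every $e$ and every prefix $x$ of $\omega$. By Lemma 2, $\omega$ is $\beta_m$-typical for $\Lambda$. By Lemma 1, finitely many models are selected and $L_\alpha(\omega,\Lambda)<\infty$. Laplace's forecasts tend to $\theta$ along $\omega$, and hence so do those of MDL. ∎

## Open questions

**1. Is the critical penalty always the threshold for learning?**

Below $a(\theta)$, MDL selects infinitely many models. For our coins, its forecasts then diverge. Is there a coin for which they still converge almost surely?

**2. How simple can a separating bias be?**

Our coin separating $\alpha=1$ from all $\alpha>1$ has a limit computable bias. Can the bias be lower semicomputable?
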